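\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Continuity of kriging in the observation set\\ and the dimension of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the mean squared error of best linear unbiased prediction depends on the compact set where a random field is observed. Distances between sets are measured in the Hausdorff metric. We prove that a compact metric space carries a continuous, strictly positive definite covariance kernel for which this dependence is continuous, at every prediction point, if and only if its topological dimension is at most two. The same characterization holds for the variance of the best linear unbiased estimator of a constant mean. Thus on a cube of dimension three or more, for every continuous strictly positive definite kernel, however rough, there are finite designs that converge to a set and beat continuous observation of that set by a fixed margin.

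We also count the derivatives that must be observed to close this gap. Consider a centred field on $\R^d$ with $q$ continuous mean-square derivatives, whose reproducing kernel Hilbert space contains all polynomial multiples of some non-zero smooth function. Then derivatives of order $q+\lfloor (d-1)/2\rfloor$ are necessary, and for Mat\'ern kernels of smoothness $q<\nu<q+1/2$ this order is sufficient.
\end{abstract}

\section{Introduction}

In kriging, an unobserved value $y(t_0)$ of a random field
\begin{equation}\label{model}
 y(t)=f^\top(t)\theta+\epsilon(t)
\end{equation}
is predicted from the values of $y$ on a set $\T$. Here $f$ is known, $\theta\in\R^m$ is unknown, and $\epsilon$ is centred with covariance kernel $K$. For finite $\T$, the best linear unbiased predictor (BLUP) and its mean squared error (MSE) are given by classical matrix formulas \citep{stein}.

\citet{DPZ} derived the BLUP from continuous observations, with and without derivatives, and used its MSE as a benchmark for discrete designs. They also asked, in examples, which derivative observations improve the prediction. The benchmark is the right one for designs that lie inside $\T$ and become dense in it; see \citet{DZ} for the case of estimation. Actual sites, however, lie only \emph{near} the curve, surface or region that models them. This raises the following question.
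\begin{quote}
If finite designs converge to $\T$, does their MSE converge to the MSE of the continuous BLUP on $\T$?
\end{quote}
Equivalently, do the values on $\T$ already contain all the information, including that in derivatives, which can be obtained arbitrarily close to $\T$?

For a differentiable field the answer is in general negative, since two merging sites reveal a derivative. One might expect the effect to disappear when the field is rough enough. We show that this is possible in dimension two and impossible in dimension three.

\begin{itemize}
\item In dimension three or more, the MSE is a discontinuous function of $\T$ for \emph{every} continuous strictly positive definite kernel. No stationarity, spectral or Markov assumption is made. For any continuous trend and any linear target, each useful site of an admissible design can be replaced by an arbitrarily small set at which the MSE jumps (Theorem~\ref{th:jump}).
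\item On every compact metric space of dimension at most two there is a kernel without jumps. Continuity of kriging therefore characterizes these spaces (Theorem~\ref{th:char}).
\item On $\R^d$, for centred $q$ times continuously differentiable fields that satisfy Assumption~P below, the least possible order of derivatives that removes all jumps is $q+\lfloor(d-1)/2\rfloor$ (Theorem~\ref{th:order}).
\end{itemize}

In probability the question is known as the comparison of sharp and germ fields, and it has been studied for particular models. \citet{mckean} showed that normal derivatives are needed in the Markov property of L\'evy's Brownian motion in odd dimensions $d\ge3$. \citet{DW} treated the Brownian sheet. The closest work is that of \citet{PR}, who related the equality of the two fields to spectral synthesis in the reproducing kernel Hilbert space and analysed planar Mat\'ern fields in detail. We claim no novelty for that relation or for the planar Mat\'ern case. We are not aware of an earlier obstruction that applies to all kernels, or of the characterization by dimension.

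Several ideas in the proofs come from elsewhere. That a surface in $\R^3$ can carry a normal derivative is the basis of the counterexample of \citet{schwartz} to spectral synthesis. Differentiation with respect to the level of a function is the device of \citet{malliavin}. We combine these with the classical smoothing property of the Radon transform \citep{natterer}, applied in coordinates supplied by the kernel itself. The kernel in dimension two is built by a branching construction like that of \citet{laakso}. The sufficiency part of Theorem~\ref{th:order} rests on Netrusov's synthesis theorem.

Section~\ref{sec2} treats prediction from values of the field, and Section~\ref{sec3} adds derivatives. All proofs are in Section~\ref{sec4}.

\section{Prediction from values of the field}\label{sec2}

\subsection{Prediction from a compact set}

Let $X$ be a compact metric space and let $\dim$ denote topological dimension. In this section a \emph{kernel} is a continuous, strictly positive definite covariance function on $X\times X$. A \emph{trend} is a continuous function $f:X\to\R^m$ with linearly independent components; $m=0$ stands for a known zero mean. A non-empty compact set $\T\subset X$ is \emph{admissible} if the components of $f$ are linearly independent on $\T$.

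A \emph{target} is a random variable $Z=c^\top\theta+\eta$, where $c\in\R^m$ and $\eta$ lies in the closed linear span of the errors. Examples are a value $y(t_0)$, an average $\int y\,d\nu$, and a parameter $c^\top\theta$. For a finite admissible set $F$, let $V(F)$ be the MSE of the BLUP of $Z$ from $F$. For an admissible compact set put
\[
 V(\T)=\inf\{V(F):F\subset\T\text{ finite and admissible}\}.
\]
Integrals are mean-square limits of finite sums, and a small bias can be corrected on a fixed finite admissible set. Hence $V(\T)$ is also the infimum of the MSE over all unbiased predictors $\int_\T y\,dQ$. It is the MSE of the continuous BLUP of \citet{DPZ} whenever their BLUP measure exists.

Write $\T^r$ for the closed $r$-neighbourhood of $\T$ and define
\[
 V^+(\T)=\lim_{r\downarrow0}V(\T^r)\le V(\T).
\]
We say that $V$ \emph{jumps at} $\T$ if the inequality is strict.

Let $\Hh$ be the reproducing kernel Hilbert space (RKHS) of $K$. We identify $\epsilon(x)$ with $K_x=K(\cdot,x)\in\Hh$. For $A\subset X$, let $\Hh(A)$ be the closed span of $\{K_x:x\in A\}$ and let $P_A$ be the orthogonal projection onto it. A function is orthogonal to $\Hh(A)$ exactly when it vanishes on $A$. The \emph{germ space} of $\T$ is
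\[
 \Hh^+(\T)=\bigcap_{r>0}\Hh(\T^r).
\]
Convergence of sets always refers to the Hausdorff metric.

\begin{proposition}\label{prop}
Let $\T$ be admissible.

(i) If $\T_n\to\T$, then
\[
 V^+(\T)\le\liminf_n V(\T_n)\le\limsup_n V(\T_n)\le V(\T).
\]
Each of the two bounds is the limit along some sequence of finite designs converging to $\T$. In particular, $V$ is continuous at $\T$ if and only if it does not jump there.

(ii) If the components of $f$ belong to $\Hh$ and $\Hh^+(\T)=\Hh(\T)$, then $V$ is continuous at $\T$ for every target.
\end{proposition}

\subsection{Jumps in dimension three or more}

\begin{theorem}\label{th:jump}
Fix any kernel, trend and target. Let $G$ be a finite admissible set and let $x\notin G$ satisfy $V(G\cup\{x\})<V(G)$. Assume that every neighbourhood of $x$ has dimension at least three. Then every neighbourhood of $x$ contains a non-empty compact set $S$ such that
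\[
 V^+(G\cup S)<V(G\cup S).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $X$ be the closure of a bounded open set in $\R^d$, $d\ge3$, and fix any kernel, trend and target. Let $\T$ be admissible, and assume that $c\ne0$ or $V(\T)<\Var Z$. Then $\T$ is a limit of compact sets at which $V$ jumps.
\end{corollary}

The assumption on $\T$ excludes only the case where the best predictor is zero. That case occurs on an open family of sets if, for example, $m=0$ and $K$ has a short finite range.

\begin{remark}
A jump can be described in terms of finite designs alone. Let $0<\gamma<V(\T)-V^+(\T)$. For each $\delta>0$ there is a finite design in $\T^\delta$ whose MSE is below $V(\T)-\gamma$. Moving each site by at most $\delta$, onto $\T$, increases the MSE by more than $\gamma$.

Independent measurement errors of fixed variance do not remove the effect if sites may be repeated. With enough repetitions the first design still has MSE below $V(\T)-\gamma$, while no design inside $\T$ has MSE below $V(\T)$.
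\end{remark}

\subsection{Spaces on which kriging can be continuous}

\begin{theorem}\label{th:char}
For a compact metric space $X$ the following are equivalent.
\begin{itemize}
\item[(a)] $\dim X\le2$.
\item[(b)] There is a kernel such that $1\in\Hh$ and $\Hh^+(\T)=\Hh(\T)$ for every non-empty compact $\T\subset X$.
\item[(c)] There are a kernel and a trend such that, for every $t_0\in X$, the MSE of the BLUP of $y(t_0)$ is continuous at every admissible set.
\item[(d)] There is a kernel such that, in the model $y(t)=\theta+\epsilon(t)$, the variance $V(\T)$ of the best linear unbiased estimator (BLUE) of $\theta$ is continuous at every non-empty compact set.
\end{itemize}
\end{theorem}

The space $X$ in (a) need not be a subset of the plane or a manifold. The compact subsets of $X$ form a compact space, so the continuity in (d) is uniform. It gives a perturbation bound that does not depend on the number of sites. The theorem does not say that every kernel on a two-dimensional space is free of jumps.

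\begin{remark}
For the kernel $K(t,t')=e^{-\operatorname{dist}(t,t')}$, the quantity $1/V(\T)$ in (d) is the magnitude of $\T$ \citep{leinster}, which \citet{meckes} proved to be lower semicontinuous. By Theorem~\ref{th:char}, magnitude is discontinuous on the compact subsets of every compact positive definite metric space of dimension at least three.
\end{remark}

\subsection{Location model on a sphere}

The following classical type of calculation shows the size that a jump can have.

\begin{example}\label{ex}
Let $y(t)=\theta+\epsilon(t)$ on a large ball in $\R^3$, with $K(t,t')=e^{-\|t-t'\|}$. This field is not mean-square differentiable. Let $Z=\theta$ and let $\T$ be the unit sphere.

Let $W(a)$ be $a$ times the mean of $y$ over the sphere of radius $a$. The distance between independent uniform points on concentric spheres of radii $a$ and $b$ has density $r/(2ab)$ on $[|a-b|,a+b]$. Hence $\mathbb{E}W(a)=\theta a$ and
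\[
 \operatorname{Cov}(W(a),W(b))=\tfrac12\big[\psi(|a-b|)-\psi(a+b)\big],\qquad \psi(r)=(1+r)e^{-r}.
\]
The function $\psi$ is the Mat\'ern $3/2$ kernel, so $W$ is differentiable. By rotational symmetry the BLUE on $\T$ is $W(1)$, and
\[
 V(\T)=\tfrac12(1-3e^{-2})\approx0.29700.
\]
The derivative $W'(1)$ is also unbiased for $\theta$, and it is a limit of unbiased estimators based on $\T^r$ for every $r>0$. Its variance is $\frac12(1-e^{-2})$ and its covariance with $W(1)$ is $e^{-2}$. The best combination of the two gives
\[
 V^+(\T)\le\frac14-\frac{e^{-4}}{4(1-4e^{-2})}\approx0.24002.
\]
Observation of the whole unit ball gives the variance $6/25=0.24$ \citep{BC}. Thus designs arbitrarily close to the sphere do almost as well as the solid ball, while the sphere itself does not.
\end{example}

\section{Prediction from values and derivatives}\label{sec3}

In Example~\ref{ex} the gain came from a derivative that exists only after averaging over a surface. We now determine how many such derivatives are needed.

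Let $y$ be a centred field on $\R^d$ with a continuous covariance $K$. We say that $y$ is of class $C^q$ if $x\mapsto K_x$ is a $C^q$ map into $\Hh$. Fix $\rho\in C_c^\infty(\R^d)$ with integral one and put $\rho_\delta(x)=\delta^{-d}\rho(x/\delta)$. A \emph{derivative observation of order at most $k$} on a compact set $\T$ is a mean-square limit
\begin{equation}\label{der}
 \lim_{\delta\downarrow0}\ \sum_{|\beta|\le k}\int_\T\partial^\beta(y*\rho_\delta)\,d\mu_\beta ,
\end{equation}
where the $\mu_\beta$ are any finite signed measures on $\T$ for which the limit exists. Let $\Hh^{(k)}(\T)$ be the closed span of these observations. Then
\[
 \Hh(\T)=\Hh^{(0)}(\T)\subset\Hh^{(1)}(\T)\subset\dots\subset\Hh^+(\T).
\]
For a field of class $C^q$, the space $\Hh^{(q)}(\T)$ is spanned by the pointwise derivatives of order at most $q$ on $\T$. These are the observations used in Section~3 of \citet{DPZ}.

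The functions $K_{t_0}$ span a dense subspace of $\Hh$. Therefore $\Hh^{(k)}(\T)=\Hh^+(\T)$ holds if and only if, for every $t_0$, the best predictor of $y(t_0)$ from derivatives of order at most $k$ has MSE $V^+(\T)$.

\medskip
\noindent{\bf Assumption P.} {\it There is a function $\phi\in C^\infty(\R^d)$, not identically zero, such that $p\phi\in\Hh$ for every polynomial $p$.}
\medskip

Assumption P holds if $\Hh$ contains the smooth functions supported in some ball. It also holds for every stationary kernel whose spectral density is bounded away from zero on some ball: take $\widehat\phi$ real, smooth, even and supported in that ball and its reflection. This covers the Mat\'ern and Gaussian kernels and the product kernels in the examples of \citet{DPZ}.

\begin{theorem}\label{th:order}
Let $d\ge1$, $q\ge0$ and
\[
 k=q+\Big\lfloor\frac{d-1}{2}\Big\rfloor .
\]

(i) Let $y$ be of class $C^q$, let Assumption~P hold, and let $k\ge1$. Let $B$ be a closed ball on which $\phi$ has no zero. For almost every unit vector $\omega$, and almost every $b$ such that the hyperplane $\{\omega\cdot x=b\}$ meets the interior of $B$, the set $\T=\{x\in B:\omega\cdot x=b\}$ satisfies
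\[
 \Hh^{(k-1)}(\T)\ne\Hh^+(\T).
\]

(ii) A Mat\'ern field with smoothness $q<\nu<q+1/2$ is of class $C^q$, satisfies Assumption~P, and has $\Hh^{(k)}(\T)=\Hh^+(\T)$ for every compact $\T\subset\R^d$.
\end{theorem}

So the threshold between dimensions two and three persists for differentiable fields. If $d\le2$, the $q$ pointwise derivatives can suffice for all observation sets. If $d\ge3$ and Assumption~P holds, they do not suffice, even for flat discs.

For instance, the product exponential kernel in $\R^3$ has jumps at almost all plane sections of such a ball $B$, each for some prediction point. For $q=0$ and $d\ge3$, Theorem~\ref{th:char} shows that values alone are insufficient for every strictly positive definite kernel. We do not know whether the full lower bound $k$ holds without Assumption~P.

\section{Proofs}\label{sec4}

We write $W^\alpha=W^\alpha(\R^d)$ for the $L_2$-Sobolev space of real order $\alpha$. The following published results are used.

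\begin{itemize}
\item[(F1)] A separable metric space that is a countable union of closed subsets of dimension at most $n$ has dimension at most $n$. So does a union of $n+1$ subsets of dimension at most zero \citep[Chapters II and III]{HW}.
\item[(F2)] A compact metric space of dimension at most two has a continuous map into $[0,1]^2$ whose fibres are totally disconnected \citep{hurewicz}.
\item[(F3)] If $0<\alpha<3/2$ and $v\in W^\alpha$, then $|v|\in W^\alpha$ and $\|\,|v|\,\|_{W^\alpha}\le C_{\alpha,d}\|v\|_{W^\alpha}$ \citep{BM,oswald}.
\item[(F4)] Netrusov's theorem \citep[Theorem 10.1.1]{AH}. Let $\alpha>0$ and let $\T$ be closed. A function $v\in W^\alpha$ belongs to the closure of $C_c^\infty(\R^d\setminus\T)$ if and only if, for each $|\beta|<\alpha$, the quasi-continuous version of $\partial^\beta v$ vanishes on $\T$ outside a set of zero $(\alpha-|\beta|,2)$-capacity.
\end{itemize}

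\subsection{Proof of Proposition \ref{prop}}

(i) For each $r>0$ we have $\T_n\subset\T^r$ eventually, which gives the first inequality. Let $F\subset\T$ be finite and admissible, and approximate each of its points by a point of $\T_n$. The resulting designs $F_n\subset\T_n$ are eventually admissible, and $V(F_n)\to V(F)$ because $K$ and $f$ are continuous. This gives the last inequality.

To attain $V^+(\T)$, take a finite set in $\T^{1/n}$ with MSE at most $V(\T^{1/n})+1/n$ and add a finite $1/n$-net of $\T$. To attain $V(\T)$, take finite $1/n$-nets inside $\T$.

(ii) Regard $\eta$ as an element of $\Hh$. For admissible $A$,
\[
 V(A)=\min\{\|\eta-w\|^2:\ w\in\Hh(A),\ \langle w,f_j\rangle=c_j,\ j=1,\dots,m\}.
\]
Indeed, any such $w$ is a limit of finite combinations of the $K_x$, $x\in A$, and their bias can be corrected on a fixed finite admissible subset. The minimizers for $A=\T^{1/n}$ are bounded. A weak limit point of them lies in $\Hh^+(\T)=\Hh(\T)$ and satisfies the constraints. Weak lower semicontinuity of the norm gives $V(\T)\le V^+(\T)$. \hfill$\Box$

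\subsection{Proof of Theorem \ref{th:jump} and Corollary \ref{cor}}

We begin with two lemmas. The first is the smoothing property of the Radon transform for vector-valued functions.

\begin{lemma}\label{radon}
Let $h$ be a bounded Borel function with compact support from $\R^d$ into a separable Hilbert space. Assume that $\int|\xi|^{2q}\|\widehat h(\xi)\|^2d\xi<\infty$ and that $k=q+\lfloor(d-1)/2\rfloor\ge1$. For a unit vector $\omega$, let $R_\omega(b)$ be the integral of $h$ over the hyperplane $\{\omega\cdot p=b\}$.

Then for almost every $\omega$ the function $R_\omega$ has a continuous version, which is $k$ times differentiable at almost every $b$. At such $b$, and for every $r>0$, the derivative $R_\omega^{(k)}(b)$ lies in the closed span of $\{h(p):|\omega\cdot p-b|\le r\}$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the Fourier transform of $R_\omega$ is $\tau\mapsto\widehat h(\tau\omega)$. In polar coordinates,
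\[
 \int_{|\omega|=1}\int_\R|\tau|^{2q+d-1}\|\widehat h(\tau\omega)\|^2\,d\tau\,d\omega
 =2\int_{\R^d}|\xi|^{2q}\|\widehat h(\xi)\|^2\,d\xi<\infty .
\]
The function $\widehat h$ is bounded and $2k\le2q+d-1$. Hence, for almost every $\omega$, $R_\omega$ has $k$ square integrable weak derivatives. It then has a $C^{k-1}$ version whose derivative of order $k-1$ is an indefinite Bochner integral, and so is differentiable almost everywhere.

On $(b-r,b+r)$ this version takes values in the stated closed subspace almost everywhere, and hence everywhere. The same is then true of its derivatives.
\end{proof}

The second lemma is a variant of a classical projection theorem of N\"obeling.

\begin{lemma}\label{dim}
Let $B$ be a compact metric space with $\dim B\ge3$, and let $u_1,u_2,\dots$ be continuous real functions that separate its points. Then for some $i<j<l$ the image of $B$ under $(u_i,u_j,u_l)$ has positive Lebesgue measure in $\R^3$.
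\end{lemma}

\begin{proof}
Suppose that all these images are null. Choose $a_1,a_2,\dots$ independently and uniformly in $[0,1]$. Almost surely, none of the countably many points $(a_i,a_j,a_l)+z$, $z\in\mathbb{Q}^3$, lies in the corresponding image. Fix such a choice. Then $\Psi=(u_j-a_j)_{j\ge1}$ embeds $B$ in $\R^{\mathbb N}$, and every point $\Psi(x)$ has at most two rational coordinates.

For $n=0,1,2$, let $B_n$ be the set of points with exactly $n$ rational coordinates. Prescribing the positions and values of those coordinates splits $B_n$ into countably many relatively closed pieces. Each piece embeds in a countable power of the irrationals, so it has dimension at most zero. By (F1), $\dim B_n\le0$, and therefore $\dim B\le2$. This is a contradiction.
\end{proof}

The next lemma is the main step. Neighbourhoods in it are taken within $B$.

\begin{lemma}\label{core}
Let $K$ be a kernel on a compact metric space $B$ with $\dim B\ge3$, and let $g\in\Hh$ have no zero. Then there is a non-empty compact $S\subset B$ such that
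\[
 \lim_{r\downarrow0}\|P_{S^r}g\|>\|P_Sg\|.
\]
\end{lemma}

\begin{proof}
Replace $K(x,x')$ by $K(x,x')/(g(x)g(x'))$. The map $u\mapsto u/g$ is an isometry between the two RKHSs and respects all the spaces $\Hh(A)$. We may therefore assume that $g=1\in\Hh$. Put
\[
 \D(S)=\Hh^+(S)\ominus\Hh(S),\qquad e_S=1-P_S1 .
\]
As $r\downarrow0$, $P_{S^r}$ converges strongly to the projection onto $\Hh^+(S)$. So if the lemma is false, then
\begin{equation}\label{hyp}
 1\perp\D(S)\quad\text{for every non-empty compact }S\subset B.
\end{equation}
We assume \eqref{hyp} and derive a contradiction.

\smallskip
\emph{Step 1: adding a site.} We claim that
\begin{equation}\label{add}
 w\in\D(S)\ \text{ and }\ e_S(x)\ne0\quad\Longrightarrow\quad w\in\D(S\cup\{x\}).
\end{equation}
In particular, $w(x)=0$ under these conditions.

Let $S'=S\cup\{x\}$. Since $w\in\Hh^+(S')$, we have $w-P_{S'}w\in\D(S')$. Applying \eqref{hyp} to $S$ and to $S'$ gives $\langle P_{S'}w,1\rangle=0$. Since $w\perp\Hh(S)$, we have $P_{S'}w=\lambda(K_x-P_SK_x)$ for some real $\lambda$. Thus $\lambda e_S(x)=0$. Hence $P_{S'}w=0$, which proves \eqref{add}.

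\smallskip
\emph{Step 2: coordinates and a base point.} By strict positive definiteness, the functions $K_t$, with $t$ in a countable dense set, separate points. Lemma~\ref{dim} gives $t_1,t_2,t_3$ such that $\Phi=(K_{t_1},K_{t_2},K_{t_3})$ has an image $\Phi(B)$ of positive measure.

For $i=1,2,3$ define the compact set
\[
 C_i=\{x\in B:K(x,t_i)=K(x,x)\}.
\]
Let $E_i$ consist of those $x\in C_i$ for which no other point $x'\in C_i$ has $K(x',t_i)=K(x,t_i)$.

The set $\Phi(E_i)$ is null. To see this, let $N_i$ be the set of those points of $\Phi(C_i)$ that share their $i$-th coordinate with no other point of $\Phi(C_i)$. Then $\Phi(E_i)\subset N_i$. The set $N_i$ is Borel, because its complement in $\Phi(C_i)$ is a countable union of compact sets. It meets each plane $\{p_i=\text{const}\}$ at most once, so it is null by Fubini's theorem.

Let $O$ be the union of all open subsets of $B$ with null image under $\Phi$. Countably many of them cover $O$, so $\Phi(O)$ is null. We can therefore fix a point
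\[
 z\notin O\cup E_1\cup E_2\cup E_3 .
\]
Every neighbourhood of $z$ has an image of positive measure. We claim that for each $i$ one of the following holds, in the second case for a suitable point $z_i\ne z$:
\begin{equation}\label{alt}
 e_{\{z\}}(t_i)\ne0,\qquad\text{or}\qquad e_{\{z\}}(z_i)\ne0\ \text{ and }\ e_{\{z,z_i\}}(t_i)\ne0 .
\end{equation}
If $z\notin C_i$, then $e_{\{z\}}(t_i)=1-K(z,t_i)/K(z,z)\ne0$. If $z\in C_i$, then, because $z\notin E_i$, there is $z_i\ne z$ with
\[
 K(z_i,z_i)=K(z_i,t_i)=K(z,t_i)=K(z,z)=:v .
\]
Put $\kappa=K(z,z_i)$. Strict positive definiteness gives $|\kappa|<v$, and $P_{\{z,z_i\}}1=(K_z+K_{z_i})/(v+\kappa)$. Hence
\[
 e_{\{z\}}(z_i)=1-\frac\kappa v\ne0,\qquad e_{\{z,z_i\}}(t_i)=1-\frac{2v}{v+\kappa}\ne0 .
\]

\smallskip
\emph{Step 3: small sets near $z$.} Let $A$ be empty or equal to one of the sets $\{z_i\}$. Let $S$ be a non-empty compact subset of the closed ball $\{z\}^r$, and pick $x\in S$. Then
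\[
 \Hh(\{x\}\cup A)\subset\Hh(S\cup A)\subset\Hh\big((\{z\}\cup A)^r\big).
\]
As $r\downarrow0$, the projections of $1$ onto the two outer spaces converge to $P_{\{z\}\cup A}1$, uniformly in $x$. For the smaller space this follows from the continuity and strict positive definiteness of $K$. For the larger one it follows from \eqref{hyp}. Since the spaces are nested, $e_{S\cup A}\to e_{\{z\}\cup A}$ in norm, uniformly in $S$.

There is therefore a closed ball $U$ around $z$ such that \eqref{alt} remains true when $\{z\}$ is replaced by any non-empty compact $S\subset U$. Applying \eqref{add} once or twice shows that every $w\in\D(S)$ vanishes at $t_1,t_2,t_3$. Together with \eqref{hyp}, this gives
\begin{equation}\label{orth}
 \D(S)\perp\operatorname{span}\{1,K_{t_1},K_{t_2},K_{t_3}\}\quad\text{for all non-empty compact }S\subset U.
\end{equation}

\smallskip
\emph{Step 4: a derivative across a level set.} The compact set $E=\Phi(U)\subset\R^3$ has positive measure. A continuous surjection between compact metric spaces has a Borel right inverse \citep[Chapter I, Section 4]{partha}. Choose a Borel map $\gamma:E\to U$ with $\Phi(\gamma(p))=p$, and define
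\[
 h(p)=K_{\gamma(p)}\quad(p\in E),\qquad h(p)=0\quad(p\notin E).
\]
By Plancherel's theorem, Lemma~\ref{radon} applies with $d=3$, $q=0$ and $k=1$. Fix $\omega$ as in that lemma and let $R$ be the continuous version of $R_\omega$.

For $p\in E$ the reproducing property gives $\langle h(p),1\rangle=1$ and $\langle h(p),\omega\cdot\Phi\rangle=\omega\cdot p$. Put $a(b)=\langle R(b),1\rangle$. Then $a$ is continuous, its integral is the measure of $E$, and
\[
 \langle R(b),\omega\cdot\Phi\rangle=b\,a(b).
\]
The last identity holds for almost every $b$, and hence for every $b$.

Choose $b$ such that $a(b)>0$ and $R'(b)$ exists, and put $u=\omega\cdot\Phi-b$. Then $\langle R(b'),u\rangle=(b'-b)a(b')$ for all $b'$, so
\begin{equation}\label{pair}
 \langle R'(b),u\rangle=a(b)>0 .
\end{equation}
By Lemma~\ref{radon}, $R'(b)\in\Hh(S_r)$ for every $r>0$, where $S_r=\{x\in U:|u(x)|\le r\}$. The compact sets $S_r$ are non-empty because $R'(b)\ne0$. They decrease to $S=\{x\in U:u(x)=0\}$. Hence $S$ is non-empty and each neighbourhood of $S$ contains some $S_r$. It follows that $R'(b)\in\Hh^+(S)$.

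Now $w=R'(b)-P_SR'(b)$ belongs to $\D(S)$. Since $u$ vanishes on $S$, \eqref{pair} gives $\langle w,u\rangle=a(b)>0$. This contradicts \eqref{orth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jump}]
Let $\widehat Z_G$ and $\widehat y_G(t)$ be the BLUPs from $G$, and put
\[
 \widetilde Z=Z-\widehat Z_G,\qquad \widetilde y(t)=y(t)-\widehat y_G(t),\qquad g(t)=\mathbb{E}[\widetilde Z\,\widetilde y(t)].
\]
The residuals are centred. They are uncorrelated with every contrast on $G$, that is, with every linear combination of the values on $G$ that has mean zero for all $\theta$. The covariance $\widetilde K$ of $\widetilde y$ is continuous. It is strictly positive definite on $X\setminus G$, since a non-trivial combination of these residuals is a non-trivial combination of errors at distinct points.

Let $F\subset X\setminus G$ be finite. Every unbiased linear predictor from $G\cup F$ has the form $\widehat Z_G+\sum_{t\in F}a_t\widetilde y(t)+L$, with $L$ a contrast on $G$. Its MSE is
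\[
 \mathbb{E}\Big(\widetilde Z-\sum_{t\in F}a_t\widetilde y(t)\Big)^2+\mathbb{E}L^2 .
\]
Let $B$ be a compact set disjoint from $G$. The restriction of $g$ to $B$ belongs to the RKHS of $\widetilde K$ on $B$. With the projections $\widetilde P_S$ of that space, we obtain
\begin{equation}\label{red}
 V(G\cup S)=V(G)-\|\widetilde P_Sg\|^2\qquad\text{for compact }S\subset B.
\end{equation}
In particular, $V(G\cup\{x\})<V(G)$ is equivalent to $g(x)\ne0$.

Choose for $B$ a closed ball around $x$ that lies in the given neighbourhood, avoids $G$, and contains no zero of $g$. By assumption $\dim B\ge3$. For the set $S$ of Lemma~\ref{core}, \eqref{red} yields
\[
 V^+(G\cup S)\le\lim_{r\downarrow0}V\big(G\cup(S^r\cap B)\big)<V(G\cup S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $\delta>0$. Take a finite admissible $\delta$-net $F\subset\T$ of $\T$; if $c=0$, take it so that $V(F)<\Var Z$. Add next to each point of $F$ a new point within distance $\delta$. If the new points are close enough, the enlarged set $F'$ stays admissible after the removal of any one point.

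The BLUP from $F'$ is not zero, so some $x\in F'$ has a non-zero weight. The weights of the BLUP are unique, and therefore $G=F'\setminus\{x\}$ satisfies $V(G)>V(F')$. Every neighbourhood of $x$ in $X$ has dimension $d\ge3$. Theorem~\ref{th:jump} gives a jump at a set within distance $2\delta$ of $\T$.
\end{proof}

\subsection{Proof of Theorem \ref{th:char}}

Proposition~\ref{prop}(ii) shows that (b) implies (c) and (d).

\medskip
\noindent\emph{Each of (c) and (d) implies (a).} Suppose that $\dim X\ge3$. Let $X_3$ be the set of points all of whose neighbourhoods have dimension at least three. The complement of $X_3$ is covered by countably many closed sets of dimension at most two. By (F1), $X_3$ is therefore infinite.

For (c), take any finite admissible $G$ and a point $x\in X_3\setminus G$. For $Z=y(t_0)$, the function $g$ in \eqref{red} satisfies $g(x)=\widetilde K(t_0,x)$. This is non-zero for all $t_0$ close to $x$, and Theorem~\ref{th:jump} gives a jump.

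For (d), take distinct points $x_0,x\in X_3$. By strict positive definiteness, $K(x_0,x)$ cannot equal both $K(x_0,x_0)$ and $K(x,x)$. Label the points so that $K(x_0,x)\ne K(x_0,x_0)$. For $G=\{x_0\}$ and $Z=\theta$ we have $g(x)=K(x_0,x_0)-K(x_0,x)\ne0$, and Theorem~\ref{th:jump} applies again.

\medskip
The remaining implication uses the following criterion.

\begin{lemma}\label{trunc}
Suppose that $1\in\Hh$, and that $|v|\in\Hh$ with $\|\,|v|\,\|\le C\|v\|$ for every $v\in\Hh$. Then $\Hh^+(\T)=\Hh(\T)$ for every non-empty compact $\T$.
\end{lemma}

\begin{proof}
Let $v\in\Hh$ vanish on $\T$, and for $0<\delta<1$ put
\[
 v_\delta=v+\tfrac12\big(|v-\delta|-|v+\delta|\big).
\]
The function $v_\delta$ vanishes on $\{|v|\le\delta\}$, which is a neighbourhood of $\T$. Hence $v_\delta\perp\Hh^+(\T)$. The family $(v_\delta)$ is bounded in $\Hh$ and converges pointwise to $v$ as $\delta\downarrow0$, so it converges weakly. Thus $v\perp\Hh^+(\T)$.
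\end{proof}

\noindent\emph{(a) implies (b).} Let $\pi:X\to[0,1]^2$ be the map from (F2). We use $\pi$ to pull a rough planar field back to $X$, and add sign functions that separate the points of each fibre.

\smallskip
\emph{Step 1: sign functions.} Let $A,A'\subset X$ be disjoint closed sets. If $\ell>0$ is small enough, then for no closed square $Q$ of side $\ell$ does a connected subset of $\pi^{-1}(Q)$ meet both $A$ and $A'$. Otherwise there would be continua meeting both sets whose images have diameters tending to zero. A Hausdorff limit point of these would be a non-trivial continuum inside a fibre.

For such $\ell$, the compact set $\pi^{-1}(Q)$ splits into two disjoint closed parts, one containing its points in $A$ and the other its points in $A'$. This is because components and quasi-components coincide in a compact space.

For $j=0,1,2$ consider the grid
\[
 \Gamma=\{p\in\R^2:\ p_1\in\ell(\mathbb{Z}+j/3)\ \text{ or }\ p_2\in\ell(\mathbb{Z}+j/3)\}.
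\]
Using the splitting over each of its squares, we obtain $\sigma:X\to\{-1,1\}$ that is locally constant on the open set $X\setminus\pi^{-1}(\Gamma)$. On that set, $\sigma=1$ on $A$ and $\sigma=-1$ on $A'$. Every point of the plane lies on at most two of the three grids.

Let $(A,A')$ run through a sequence of pairs such that any two distinct points are separated by one of them, and use all three grids for each pair. We obtain grids $\Gamma_n$, with meshes chosen so that $\ell_n\le16^{-n}$, and sign functions $\sigma_n$, $n\ge1$. They have the following property:
\begin{equation}\label{sep}
\begin{gathered}
 \text{if }x\ne x'\text{ and }\pi(x)=\pi(x')=p,\text{ then for some }n\\
 p\notin\Gamma_n,\qquad \sigma_n(x)=1,\qquad \sigma_n(x')=-1 .
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: the kernel.} Let $W=W^{5/4}(\R^2)$. This space embeds in the bounded H\"older functions of exponent $1/4$. For a finite set $I\subset\mathbb{N}$, let $W_I$ be the closed subspace of functions that vanish on $\Gamma_n$ for all $n\in I$. Let $K_I$ be its reproducing kernel, which is continuous. Every point is within distance $\ell_n$ of $\Gamma_n$. With $\max\emptyset=0$, it follows that
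\begin{equation}\label{small}
 \|v\|_\infty\le C2^{-\max I}\|v\|_W\quad(v\in W_I),\qquad |K_I|\le C^24^{-\max I}.
\end{equation}
There are $2^{n-1}$ sets $I$ with $\max I=n$, so $\sum_I4^{-\max I}<\infty$. Put $\sigma_I=\prod_{n\in I}\sigma_n$ and define
\begin{equation}\label{kernel}
 K(x,x')=\sum_I\sigma_I(x)\sigma_I(x')K_I(\pi(x),\pi(x')).
\end{equation}
Each term is a covariance. Each term is also continuous, because $K_I(\pi(x),\cdot)$ vanishes at every point $x$ where $\sigma_I$ may be discontinuous. The series converges uniformly, so $K$ is a continuous covariance.

To describe its RKHS, let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, and put $s_I=\prod_{n\in I}s_n$ for $s\in\Omega$. Let $\mathcal L$ be the Hilbert space of functions
\[
 u(p,s)=\sum_Iu_I(p)s_I,\qquad u_I\in W_I,\qquad \|u\|_{\mathcal L}^2=\sum_I\|u_I\|_W^2<\infty .
\]
By \eqref{small} and the Cauchy--Schwarz inequality, this series converges uniformly on $\R^2\times\Omega$. Define
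\[
 (Ju)(x)=u\big(\pi(x),(\sigma_n(x))_{n\ge1}\big).
\]
The functionals $u\mapsto(Ju)(x)$ have inner products \eqref{kernel}. Consequently $\Hh=J\mathcal L$, with $\|v\|=\min\{\|u\|_{\mathcal L}:Ju=v\}$. Taking for $u=u_\emptyset$ a test function equal to one on $[0,1]^2$ shows that $1\in\Hh$.

\smallskip
\emph{Step 3: strict positive definiteness.} Let $x_1,\dots,x_N$ be distinct and let $p=\pi(x_1)$. For each $j>1$ with $\pi(x_j)=p$, choose an index $n(j)$ from \eqref{sep} for the pair $(x_1,x_j)$. Let $\chi$ be a test function with $\chi(p)=1$ that vanishes on all the grids $\Gamma_{n(j)}$ and at all the points $\pi(x_j)\ne p$. Then
\[
 u(\cdot,s)=\chi\,\prod_j\frac{1+s_{n(j)}}2
\]
belongs to $\mathcal L$, and $Ju$ equals one at $x_1$ and zero at $x_2,\dots,x_N$. The same can be done for each of the points, so $K_{x_1},\dots,K_{x_N}$ are linearly independent.

\smallskip
\emph{Step 4: absolute values.} The space $\mathcal L$ consists exactly of the continuous functions $u$ on $\R^2\times\Omega$ with the following two properties:
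\begin{itemize}
\item $u(\cdot,s)\in W$ for almost every $s$, and $\int_\Omega\|u(\cdot,s)\|_W^2\,ds<\infty$;
\item $u(p,s)$ does not depend on $s_n$ when $p\in\Gamma_n$.
\end{itemize}
Moreover, the integral equals $\|u\|_{\mathcal L}^2$.

Indeed, the $s_I$ form an orthonormal basis of $L_2(\Omega)$, so elements of $\mathcal L$ have these properties by Parseval's identity. Conversely, let $u$ have them. The map $s\mapsto u(\cdot,s)\in W$ is measurable, since point evaluations span a dense subspace of the dual of the separable space $W$. Its coefficients $u_I=\int u(\cdot,s)s_I\,ds$ lie in $W_I$ by the second property, and they are square summable by the first. For each $p$ the resulting series is continuous in $s$ and has the same coefficients as $u(p,\cdot)$, so it equals $u(p,\cdot)$.

Both properties pass from $u$ to $|u|$, the first by (F3) with $\alpha=5/4$. Hence $\|\,|u|\,\|_{\mathcal L}\le C\|u\|_{\mathcal L}$. Since $J|u|=|Ju|$, the same inequality holds in $\Hh$. Lemma~\ref{trunc} now gives (b). \hfill$\Box$

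\subsection{Proof of Theorem \ref{th:order}}

(i) Let $\chi$ be a smooth function that is positive in the interior of $B$ and zero elsewhere. The function $h(x)=\chi(x)\phi(x)K_x$ is a compactly supported $C^q$ map into $\Hh$, so Lemma~\ref{radon} applies. For almost every $\omega$ and almost every $b$ as in the theorem, $w=R_\omega^{(k)}(b)$ exists. The sets $\{x\in B:|\omega\cdot x-b|\le r\}$ decrease to $\T$, and hence $w\in\Hh^+(\T)$.

By Assumption~P, $u(x)=(\omega\cdot x-b)^k\phi(x)$ belongs to $\Hh$. We have
\[
 \langle R_\omega(b'),u\rangle=(b'-b)^ka(b'),\qquad a(b')=\int_{\omega\cdot x=b'}\chi\phi^2 .
\]
The function $a$ is smooth, so $\langle w,u\rangle=k!\,a(b)>0$.

On the other hand, $u$ is smooth and its derivatives of order less than $k$ vanish on $\T$. The inner product of $u$ with an observation \eqref{der} of order at most $k-1$ is therefore
\[
 \lim_{\delta\downarrow0}\sum_{|\beta|<k}\int_\T\partial^\beta(u*\rho_\delta)\,d\mu_\beta=0 .
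\]
Thus $w\notin\Hh^{(k-1)}(\T)$.

\medskip
(ii) The RKHS of the Mat\'ern kernel is $W^\lambda$ with $\lambda=\nu+d/2$, up to an equivalent norm. Assumption~P follows, and the field is of class $C^q$ because $\nu>q$. The condition on $\nu$ reads
\[
 k+\tfrac12<\lambda<k+1\quad(d\text{ odd}),\qquad k+1<\lambda<k+\tfrac32\quad(d\text{ even}).
\]
Let $u\perp\Hh^{(k)}(\T)$. Functions in $C_c^\infty(\R^d\setminus\T)$ are orthogonal to $\Hh^+(\T)$, so it suffices to verify the condition of (F4) for $u$. We work with Borel quasi-continuous versions and use standard properties of capacities from \citet[Chapters 2, 6 and 7]{AH}.

Let $|\beta|\le k$ and put $\alpha=\lambda-|\beta|$. Let $\mu$ be a positive measure on $\T$ that belongs to $W^{-\alpha}$. Its mollifications converge in $W^{-\alpha}$, so $\mu$ and $\beta$ define an observation \eqref{der}. Hence $\int\partial^\beta u\,d\mu=0$. Every Borel set of positive $(\alpha,2)$-capacity carries a non-zero positive measure in $W^{-\alpha}$ with compact support. The subsets of $\T$ on which $\partial^\beta u>0$ and $\partial^\beta u<0$ therefore have capacity zero. For odd $d$ this covers all $|\beta|<\lambda$ and completes the proof.

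For even $d$ the derivatives of order $k+1$ remain. Let $|\beta|=k$ and $v=\partial^\beta u\in W^\alpha$, where now $1<\alpha<3/2$. We know that $v=0$ quasi-everywhere on $\T$. Let $W_0^\alpha$ be the closure of $C_c^\infty(\R^d\setminus\T)$ in $W^\alpha$. It contains every element of $W^\alpha$ that vanishes almost everywhere near $\T$. We show that $v\in W_0^\alpha$. Then (F4), applied to $v$, gives the required vanishing of $\nabla v$.

By (F3) we may treat the positive and negative parts separately, so assume $v\ge0$. Choose non-negative test functions $\psi_n\to v$ in $W^\alpha$. By (F3),
\[
 \min(v,\psi_n)=v-(v-\psi_n)_+\to v\quad\text{in }W^\alpha .
\]
We may thus assume that $0\le v\le M$ for a constant $M$.

Given $\delta>0$, there is an open set $O$ of capacity less than $\delta$ such that the restriction of $v$ to the complement of $O$ is continuous and vanishes on $\T\setminus O$. There is also $\psi\ge0$ with $\psi\ge1$ on $O$ and $\|\psi\|_{W^\alpha}^2\le C\delta$. Fix a non-negative test function $\chi$ equal to one near $\T$, and put
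\[
 v_\delta=(v-\delta\chi-M\psi)_+ .
\]
The set $O\cup\{v<\delta\}$ is an open neighbourhood of $\T$, and $v_\delta$ vanishes on it wherever $\chi=1$. Hence $v_\delta\in W_0^\alpha$. By (F3) the functions $v_\delta$, $\delta<1$, are bounded in $W^\alpha$, and they converge to $v$ in $L_2$ as $\delta\downarrow0$. They therefore converge weakly in $W^\alpha$, and $v\in W_0^\alpha$. \hfill$\Box$

\end{document}
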